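# One-Bit Distributed SGD with Error-Feedback: The Learning-Rate Ratio Undoes Learning-Rate Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm dist-EF-SGD of Zheng et al. (NeurIPS 2019) multiplies its stored errors by the ratio $\eta_{t-1}/\eta_t$ of consecutive learning rates. Phuong and Phong showed that this ratio breaks the original error bound, and they repaired the analysis. We ask whether the ratio also damages the algorithm. For the one-bit compressor used by Zheng et al., it does, once the dimension exceeds a constant multiple of the number of rounds. For every learning rate sequence, we determine the worst-case error and step length up to absolute constants. Both are governed by the Hardy–Littlewood maximal function of the sequence, in place of its current value. We then determine the worst-case gradient norm for every non-increasing sequence and every power $\theta\in[0,1]$ of the ratio. Under cosine decay over $T$ rounds, uncompressed SGD reaches a squared gradient norm of order $T^{-2/5}$, while dist-EF-SGD stays at order $1$. The uncompressed rate is recovered exactly when $\theta\le 1/2$.

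**Index Terms.** Distributed learning, SGD, error-feedback, one-bit compression, learning rate decay.

## I. Introduction

### A. Background

Error-feedback allows workers and a server to exchange compressed gradients. Each machine stores what compression removed and adds it to a later message. When the learning rate changes, one must decide how much weight the stored error receives.

The algorithm dist-EF-SGD of Zheng et al. [1] gives it the weight $\eta_{t-1}/\eta_t$. Algorithm 1 recalls the method, with this ratio raised to a power $\theta$. The case $\theta=1$ is dist-EF-SGD, and $\theta=0$ omits the ratio.

> **Algorithm 1** (dist-EF-SGD [1], with exponent $\theta\in[0,1]$)
>
> **Input:** loss $\mathcal L$, learning rates $\eta_t>0$, $M$ workers, compressor $\mathcal C$, point $x_0\in\mathbb R^d$.
>
> **Initialize:** $e_{0,i}=\tilde e_0=0$. Let $\lambda_0=0$ and $\lambda_t=(\eta_{t-1}/\eta_t)^\theta$ for $t\ge1$.
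>
> **For** $t=0,\dots,T-1$:
> 1. Worker $i$ computes $g_{t,i}=\nabla\mathcal L(x_t,\xi_{t,i})$ and $p_{t,i}=g_{t,i}+\lambda_te_{t,i}$. It sends $\Delta_{t,i}=\mathcal C(p_{t,i})$ and stores $e_{t+1,i}=p_{t,i}-\Delta_{t,i}$.
> 2. The server computes $\tilde p_t=\frac1M\sum_i\Delta_{t,i}+\lambda_t\tilde e_t$. It sends $\tilde\Delta_t=\mathcal C(\tilde p_t)$ and stores $\tilde e_{t+1}=\tilde p_t-\tilde\Delta_t$.
> 3. Every worker sets $x_{t+1}=x_t-\eta_t\tilde\Delta_t$.

Zheng et al. claimed an error bound independent of the learning rates. Phuong and Phong [2] refuted the claim and proved a replacement. Collecting terms in their result gives the following.

**Theorem A** (from Theorem 2 of [2]). *Let $\theta=1$. Suppose that $\mathbf E\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2$ for all $x$ and that $\mathbf E\|g_{t,i}\|^2\le G^2$. Then*
$$\mathbf E\Big\|\tilde e_{t+1}+\frac1M\sum_{i=1}^Me_{t+1,i}\Big\|^2\le\frac{36G^2}{\delta^2}\sum_{k=0}^t(k+1)\Big(1-\frac\delta2\Big)^k\frac{\eta_{t-k}^2}{\eta_t^2}.$$

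### B. Our contributions

The counter-examples in [2] use the scalar map $\mathcal C(x)=x/0.77$, and they refute only a lemma. They leave a natural question: *with a real compressor and an ordinary decay schedule, does the ratio harm convergence?*

We answer it for the one-bit compressor of [1]. On a block of $d$ coordinates, that compressor has $\delta=1/d$. Theorem A then carries a factor $d^2$, and its geometric weights barely decay during a run of $T\le d$ rounds. This regime is common in deep learning, so we look for bounds that are uniform in $d$.

For a non-negative sequence $\{a_t\}$, the one-sided Hardy–Littlewood maximal function is
$$a_t^*=\max_{0\le r\le t}\ \frac1{t-r+1}\sum_{q=r}^ta_q .$$
Put $\omega_t=\eta_t^\theta$ and $\kappa_t=\eta_t^{1-\theta}$, and define the *effective learning rate*
$$\hat\eta_t=\kappa_t\,\omega_t^*. \tag{1}$$
For $\theta=0$, it equals $\eta_t$. For $\theta=1$ and a non-increasing sequence, it is the mean of all learning rates used so far. Theorem 2 in Section IV shows that $\hat\eta_t$ determines the worst-case error and step length, for arbitrary $\{\eta_t\}$.

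The theorems of [1], [2] sample an iterate from the whole run, with weights roughly proportional to $\eta_t$. This mostly ignores the late iterates that decay is meant to improve. We therefore study each stage of the run separately. For a non-increasing sequence, a *window* is a set of rounds
$$W=\{r,\dots,r+n-1\}\quad\text{with}\quad 2\le n\le r,\qquad \eta_{r+n-1}\ge\eta_r/2 .$$
Define
$$\mathcal R_\theta(W)=\sup\ \frac1n\sum_{t\in W}\mathbf E\|\nabla f(x_t)\|^2 .$$
The supremum is over $d$, $M$, $x_0$, block partitions, and losses satisfying Assumptions 1–3 of Section II, with smoothness $L$, range $F$ and gradient bound $G$. Throughout, $\lesssim$ and $\asymp$ hide only absolute constants.

**Theorem 1** (Exact cost of the ratio). *Let $\theta\in[0,1]$, $1/L\ge\eta_0\ge\eta_1\ge\dots>0$ and $F\ge2G^2/L$. For every window $W$,*
$$\mathcal R_\theta(W)\asymp\min\Big\{G^2,\frac F{n\eta_r}\Big\}+LG^2\eta_r+L^2G^2\hat\eta_r^{\,2}. \tag{2}$$
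*For uncompressed SGD, the same statement holds without the last term. The order of the last term is attained without gradient noise, for every $M$ and every $d\ge8r$.*

We have $L\hat\eta_r\le(L\eta_r)^{1-\theta}$. Hence, for $\theta\le1/2$, two-way one-bit compression costs only a constant factor in (2), under every non-increasing sequence. For $\theta=1$, it can cancel the benefit of decay. The table gives the order of $\mathcal R_\theta(W)/G^2$ on the *best* window, for $F=2G^2/L$ (Corollary 2).

| $L\eta_t$ | Uncompressed SGD | $\theta\le1/2$ | dist-EF-SGD ($\theta=1$) |
|---|---|---|---|
| linear, $1-t/T$ | $T^{-1/3}$ | $T^{-1/3}$ | $1$ |
| cosine, $\cos^2(\pi t/2T)$ | $T^{-2/5}$ | $T^{-2/5}$ | $1$ |
| exponential, $T^{-t/T}$ | $\sqrt{\ln T/T}$ | $\sqrt{\ln T/T}$ | $1/\ln^2T$ |

These schedules start at $1/L$ and rely on decay to reach a small learning rate. If one instead starts at $\eta_0=1/(L\sqrt T)$, the last term of (2) is at most $G^2/T$.

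### C. Paper roadmap

Section II gives the setting and two lemmas. Section III presents counter-examples in which the ratio undoes the decay. Section IV proves the sharp error bound, and Section V proves Theorem 1 and derives the table.

### D. Related works

Error-feedback goes back to Seide et al. [3]. Stich et al. [4] and Karimireddy et al. [5] multiply the gradient by the learning rate before compressing. For positively homogeneous compressors, this corresponds to $\theta=1$. DoubleSqueeze [6] and PowerSGD [7] apply the learning rate after compressing, which corresponds to $\theta=0$. The two conventions agree for a constant learning rate. We know of no earlier separation between them under decay.

The closest results are the bounds of [1], [2], which depend polynomially on $1/\delta$. Tight analyses over the whole class of contractive compressors, with constant learning rates, appear in [8], [9]. Other works change the method, by flattening vectors before one-bit quantization [10] or by compressing a momentum buffer [11].

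For uncompressed SGD, Wang et al. [12] analyze step and exponential decay on bounded non-convex functions, with an output rule that favors late iterates. Our setting follows theirs. The exponents $1/3$ and $2/5$ also follow from the convex analysis of Attia and Koren [13], and we do not claim the uncompressed rates as a contribution.

Our proofs adapt the error-corrected iterate of [1], [4], [5]. Lemma 1 is an application of Landau's inequality [14]. We also use the familiar fact that a long sign step cannot have both endpoints close to a minimizer; see, for example, [15].

## II. Preliminaries

For $v\in\mathbb R^d$, let $v(j)$ be its $j$-th coordinate and $\|v\|$ its Euclidean norm. We use the normalized norms
$$|v|_1=\frac1d\sum_j|v(j)|\ \le\ |v|_2=\frac{\|v\|}{\sqrt d}\ \le\ |v|_\infty=\max_j|v(j)|.$$
A bar denotes an average over workers, as in $\bar g_t=\frac1M\sum_ig_{t,i}$. We write $\mathbf E_t$ for expectation given the rounds before $t$.

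### A. Compressor and assumptions

The one-bit compressor is
$$\mathcal C(p)=|p|_1\operatorname{sign}(p),\qquad \operatorname{sign}(0)=1.$$
As in [1], it may be applied separately to the blocks of a fixed partition of the coordinates. Our lower bounds use one block. Our bounds on errors and steps are proved for one block and extend to any partition, since $|\cdot|_\infty$ is a maximum and $|\cdot|_1$ is a weighted average over blocks.

Let $f(x)=\mathbf E_\xi[\mathcal L(x,\xi)]$.

**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz in the Euclidean norm, and $\sup f-\inf f\le F$.

**Assumption 2.** $\mathbf E_t[g_{t,i}]=\nabla f(x_t)$.

**Assumption 3.** For all $x$ and $\xi$, $|\nabla\mathcal L(x,\xi)|_\infty\le B$, where $B=G/\sqrt d$.

Assumption 3 implies $\|g_{t,i}\|\le G$ and
$$|f(x+w)-f(x)|\le dB|w|_1. \tag{3}$$
It is stronger than the Euclidean bound used in [1], [2]. Remark 1 shows that the Euclidean bound alone permits no convergence guarantee uniform in $d$.

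A *node* with inputs $y_t$ is the recursion
$$u_0=0,\qquad s_t=|u_t+y_t|_1,\qquad v_t=\mathcal C(u_t+y_t),\qquad u_{t+1}=u_t+y_t-v_t .$$
We call $u_t$, $s_t$ and $v_t$ its memory, scale and output. With $p=u_t+y_t$, we have $u_{t+1}(j)=\operatorname{sign}(p(j))(|p(j)|-s_t)$. Therefore
$$|v_t|_\infty=s_t,\qquad |u_{t+1}|_1\le2s_t, \tag{4}$$
$$|u_{t+1}(j)|>s_t\ \Longrightarrow\ v_t(j)=s_t\operatorname{sign}(u_{t+1}(j)). \tag{5}$$

Since $\mathcal C$ is positively homogeneous, Algorithm 1 consists of nodes:

- Worker $i$ has input $\omega_tg_{t,i}$, output $v_{t,i}=\omega_t\Delta_{t,i}$, memory $u_{t+1,i}=\omega_te_{t+1,i}$ and scale $s_{t,i}$.
- The server has input $\bar v_t$, output $\tilde v_t=\omega_t\tilde\Delta_t$, memory $\tilde u_{t+1}=\omega_t\tilde e_{t+1}$ and scale $\tilde s_t$.

The total memory $U_t=\tilde u_t+\bar u_t$ satisfies $U_{t+1}-U_t=\omega_t\bar g_t-\tilde v_t$. Thus
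$$x_{t+1}-x_t=-\kappa_t\tilde v_t=-\eta_t\bar g_t+\kappa_t(U_{t+1}-U_t). \tag{6}$$

### B. Supporting lemmas

For $\alpha,\beta\ge0$, define the symmetric convex set
$$\mathcal K(\alpha,\beta)=\{a+w:\ |a|_\infty\le\alpha,\ |w|_1\le\beta\}.$$

**Lemma 1.** *Under Assumptions 1 and 3, if $x-x'\in\mathcal K(\alpha,\beta)$, then*
$$\|\nabla f(x)-\nabla f(x')\|^2\le2L^2d\alpha^2+8LdB\beta .$$

*Proof.* Let $|w|_1\le\beta$ and $\varphi(x)=f(x+w)-f(x)$. This function is $2L$-smooth, and $|\varphi|\le dB\beta$ by (3). With $g=\nabla\varphi(x)$, smoothness gives
$$2dB\beta\ \ge\ \varphi\Big(x+\frac g{2L}\Big)-\varphi\Big(x-\frac g{2L}\Big)\ \ge\ \frac{\|g\|^2}{2L}.$$
So a shift by $w$ changes $\nabla f$ by at most $\sqrt{4LdB\beta}$. A shift by $a$ with $|a|_\infty\le\alpha$ changes it by at most $L\sqrt d\,\alpha$. Adding and squaring gives the claim. ∎

The next lemma provides a potential for the compressor. For $b\ge0$, let
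$$V(w)=|w|_\infty+\tfrac12|w|_2,\qquad V_b(u)=\min\{V(w):\ |u-w|_1\le b\}.$$
Directly from the definition, $V_b(u)=0$ when $|u|_1\le b$, and
$$V_b(u+y)\le V_b(u)+\tfrac32|y|_\infty,\qquad |u|_1\le b+\tfrac23V_b(u). \tag{7}$$

**Lemma 2.** *Let $s=|p|_1$ and $u=p-\mathcal C(p)$. At least one of the following holds:*

*(i) $V_b(u)\le V_b(p)-s/4$;*

*(ii) $s\le12b$ and $V_b(u)\le18b$.*

*Proof.* The function $V_b$ is invariant under sign changes of coordinates. We may therefore assume $p\ge0$, so that $u=p-s\mathbf 1$.

Let $w$ attain $V_b(p)$. Projecting each $w(j)$ onto $[0,p(j)]$ increases neither $V(w)$ nor $|p-w|_1$, so assume $0\le w\le p$. Put $H=|w|_\infty$ and $a=|w|_1$. Then $s-b\le a\le s$. The vector $w'=w-s\mathbf 1$ satisfies $u-w'=p-w$, and hence $V_b(u)\le V(w')$.

If $H\ge2s$, then $|w'|_\infty\le H-s$ and $|w'|_2\le|w|_2+s$. Thus $V(w')\le V(w)-s/2$, which gives (i).

If $H<2s$, then $|w'|_\infty\le s$ and $V(w')\le3s/2$. This gives (ii) when $s\le12b$. Otherwise, rescale so that $s=1$. Then $11/12\le a\le1$, and
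$$|w'|_2^2\le aH-2a+1=(1-a)^2+a(H-a).$$
It follows that $|w'|_2\le1-a+\sqrt{H-a}$. Since $V(w)\ge H+a/2$,
$$V(w)-V(w')\ge(H-a)-\tfrac12\sqrt{H-a}+2a-\tfrac32\ge-\tfrac1{16}+\tfrac13>\tfrac14 .$$
This gives (i). ∎

## III. The Issue with the Ratio

A few coordinates with a persistent gradient can build up a large error, which the compressor releases slowly. With the ratio, this error keeps its size in parameter space when the learning rate falls. It then sets the length of the step taken by *every* coordinate.

**Claim 1.** *Let $\theta=1$, and use the linear or cosine schedule of Section I-B. For every $M$ and every $d\ge4T$, there is a noise-free problem satisfying Assumptions 1–3 with $F=2G^2/L$ on which*
$$\|\nabla f(x_t)\|^2+\|\nabla f(x_{t+1})\|^2\ge\frac{G^2}{48000}\qquad\text{for all }T/2\le t<T .$$
*Uncompressed gradient descent from the same point has $\|\nabla f(x_t)\|^2\le G^2/(4T)$ for all $t$.*

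Our counter-examples share one computation, which holds for every $\theta$.

**Lemma 3.** *Let $1\le m\le d/2$ and $\varepsilon=m/d$. Suppose that in each round $q\le t$ all workers have the same gradient. Suppose it equals $B$ on the first $m$ coordinates and a common value $c_q$ on the others, with $|c_q|\le B/2$. Then there are numbers $D_q\ge0$ with $D_{-1}=0$ and*
$$\big|D_q-(1-2\varepsilon)D_{q-1}-B\omega_q\big|\le|c_q|\omega_q \tag{8}$$
*for which the following statements hold.*

*(a) In round $t$, every coordinate moves by exactly $\kappa_ts_t$, where $s_t$ is the workers' common scale. The first $m$ coordinates move downward, and the others move in a common direction.*

*(b) $\varepsilon D_t\le s_t\le2B\max_{q\le t}\omega_q$ and $|U_{t+1}|_1\ge\varepsilon D_t$. If $c_t=0$, then $s_t=\varepsilon(D_{t-1}+D_t)$.*

*(c) If $N\ge1$ is an integer, $d\ge4N$ and $m=\lfloor d/(4N)\rfloor$, then*
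$$\varepsilon D_t\ge\frac B{32N}\sum_{q=\max\{0,\,t-N+1\}}^t\omega_q .$$

*Proof.* All workers send the same vector, and $\mathcal C$ fixes that vector. So the server forwards it and keeps zero memory.

Let $P_q$ and $Q_q$ be the values of a worker's vector $u_q+y_q$ on the two groups of coordinates. Put $D_q=P_q-|Q_q|$. Assume inductively that $D_{q-1}\ge0$, and that $u_q$ equals $(1-\varepsilon)D_{q-1}$ on the first group and has modulus $\varepsilon D_{q-1}$ on the second. Then
$$P_q=(1-\varepsilon)D_{q-1}+B\omega_q>0,\qquad \big||Q_q|-\varepsilon D_{q-1}\big|\le|c_q|\omega_q .$$
This gives (8) and $D_q\ge0$. The scale is
$$s_q=\varepsilon P_q+(1-\varepsilon)|Q_q|=|Q_q|+\varepsilon D_q .$$
Hence $P_q-s_q=(1-\varepsilon)D_q$ and $s_q-|Q_q|=\varepsilon D_q$. This completes the induction and proves (a).

By (8), $\varepsilon D_q\le\frac34B\max_{k\le q}\omega_k$. Also $|U_{t+1}|_1=2\varepsilon(1-\varepsilon)D_t$. These facts and the formula for $s_t$ give (b).

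In (c), we have $\frac1{8N}\le\varepsilon\le\frac1{4N}$, so $(1-2\varepsilon)^k\ge1/2$ for $k\le N$. The claim follows from $D_t\ge\frac B2\sum_{k\le t}(1-2\varepsilon)^k\omega_{t-k}$. ∎

**Counter-example 1** (Linear case). *Let $\{\eta_t\}$ be any positive sequence. Fix $t$ and $d\ge4(t+1)$. Let $N$ be the length of an interval attaining $\omega_t^*$, let $m=\lfloor d/(4N)\rfloor$, and take $\mathcal L(x,\xi)=B\sum_{j\le m}x(j)$. Then*
$$\kappa_t|U_{t+1}|_1\ge B\hat\eta_t/32,\qquad |x_{t+1}-x_t|_\infty\ge B\hat\eta_t/32 .$$

*Justification.* Apply Lemma 3 with $c_q=0$. ∎

**Remark 1** (Two exact computations). Let $m=1$ and $c_q=0$, so that (8) is an exact linear recursion.

First take $d=2T$ and $\eta_t=\eta_0(1-t/T)$. For $\theta=1$, the length of the last step of every coordinate tends, as $T\to\infty$, to
$$B\eta_0\int_0^1ye^{-y}\,dy\approx0.26\,B\eta_0 .$$
For $\theta=0$, it is at most $B\eta_0/T$.

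Next let the first coordinate have gradient $G$, which a Euclidean bound allows, and let $d\to\infty$ with $T$ fixed. Then $s_t\to0$. The first coordinate barely moves, and the gradient norm stays at $G$. The loss need only be linear near $x_0$, so its range can be bounded.

**Counter-example 2** (Non-convex case). *Let $\{\eta_t\}$ be non-increasing with $\eta_0\le1/L$. Let $d\ge4N$, $m=\lfloor d/(4N)\rfloor$ and $x_0=0$, and take*
$$\mathcal L(x,\xi)=f(x)=\sum_{j\le m}\psi(x(j))+\sum_{j>m}\phi(x(j)).$$
*Here $\psi'(y)=\max\{0,\,B-L\operatorname{dist}(y,I)\}$ with $I=[-2BN/L,\,0]$. The function $\phi'$ is odd and $(8B/L)$-periodic, with*
$$\phi'(y)=\min\{Ly,\ B/4,\ 4B-Ly\}\qquad\text{on }[0,4B/L].$$
*Then Assumptions 1–3 hold with $F=2G^2/L$, and for all $t<N$,*
$$\|\nabla f(x_t)\|^2+\|\nabla f(x_{t+1})\|^2\ge\frac{L^2G^2}{3000}\Big(\frac{\kappa_t}N\sum_{q=0}^t\omega_q\Big)^2. \tag{9}$$

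*Justification.* Both derivatives are $L$-Lipschitz and bounded by $B$. The range of $\psi$ is $(2N+1)B^2/L$, and that of $\phi$ is at most $B^2/L$. So the range of $f$ is at most $(3Nm+d)B^2/L\le2G^2/L$.

While Lemma 3 applies, each step has length $\ell_t=\kappa_ts_t\le2B\eta_0\le2B/L$. By induction, the first $m$ coordinates remain in $I$ up to time $N$, and the others remain equal to one another. Thus Lemma 3 applies for all $t<N$.

Let $Z=(4B/L)\mathbb Z$, so that $|\phi'(y)|=\min\{B/4,\,L\operatorname{dist}(y,Z)\}$. Since $\ell_t\le2B/L$,
$$\operatorname{dist}(y,Z)+\operatorname{dist}(y\pm\ell_t,Z)\ge\operatorname{dist}(\ell_t,Z)=\ell_t .$$
Hence $|\phi'(y)|+|\phi'(y\pm\ell_t)|\ge\min\{B/4,L\ell_t\}$. The second group has at least $3d/4$ coordinates, so the left side of (9) is at least $\frac{3d}8\min\{B/4,L\ell_t\}^2$.

Lemma 3 gives $L\ell_t\ge\frac{LB\kappa_t}{32N}\sum_{q\le t}\omega_q$, and this lower bound is at most $B/32$. As $3/(8\cdot32^2)>1/3000$, inequality (9) follows. ∎

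To obtain Claim 1, take $N=T$. Both schedules have $\eta_q\ge1/(2L)$ for $q\le T/2$, so the expression in parentheses in (9) is at least $1/(4L)$ for $t\ge T/2$. Gradient descent leaves the second group at $0$, so its squared gradient norm is at most $mB^2\le G^2/(4T)$.

**Counter-example 3** (Convex case). *In Counter-example 2, take instead $I=[-2BN/L,\infty)$ and $\phi'(y)=\max\{-B/4,\min\{Ly,B/4\}\}$. Then $f$ is convex and $L$-smooth, $f(x_0)-\inf f\le G^2/L$, and (9) still holds.*

*Justification.* Both derivatives are non-decreasing and $L$-Lipschitz, and $f(x_0)-\inf f=m(2N+\frac12)B^2/L$. The proof of (9) did not use an upper bound on $f$, and it applies with $Z=\{0\}$. ∎

## IV. A Sharp Error Bound for Arbitrary Learning Rates

Counter-example 1 is the worst case up to a constant, even with noise, many workers and compression at the server.

**Theorem 2** (Sharp one-bit counterpart of Theorem A). *Under Assumption 3, for every positive sequence $\{\eta_t\}$ and every $\theta$, $d$, $M$ and $t$, every run of Algorithm 1 satisfies*
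$$\eta_t\Big|\tilde e_{t+1}+\frac1M\sum_{i=1}^Me_{t+1,i}\Big|_1\lesssim B\hat\eta_t,\qquad |x_{t+1}-x_t|_\infty\lesssim B\hat\eta_t .$$
*If $d\ge4(t+1)$, a linear loss makes both left sides at least $B\hat\eta_t/32$.*

The main step is to bound the maximal function of a node's output by that of its input. A bound of this form can be applied twice, at the workers and then at the server.

**Lemma 4.** *A node with $|y_q|_\infty\le\gamma_q$ for all $q$ satisfies the following.*

*(a) $|u_{t+1}|_1\le156\,\gamma_t^*$.*

*(b) $s_t^*\lesssim\gamma_t^*$.*

*(c) If $s_\tau\le6\gamma$ and $\gamma_q\le\gamma$ for all $q>\tau$, then $|u_{t+1}|_1\le156\gamma$ for all $t\ge\tau$.*

*Proof.* Lemma 2 and (7) give, for every $b\ge0$,
$$V_b(u_{q+1})\le\max\Big\{18b,\ V_b(u_q)+\tfrac14(6\gamma_q-s_q)\Big\}, \tag{10}$$
$$V_b(u_{q+1})\le V_b(u_q)+\tfrac14(6\gamma_q-s_q)+21b. \tag{11}$$
Sum (11) with $b=|u_r|_1$, for which $V_b(u_r)=0$. We obtain
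$$\sum_{q=r}^ts_q\le6\sum_{q=r}^t\gamma_q+84(t-r+1)|u_r|_1. \tag{12}$$

We also claim that, for $r\le t$ and $\mu\ge0$,
$$s_r\le6\mu\ \text{ and }\ \sum_{q=k}^t(6\gamma_q-s_q)\le0\ \text{ for all }r<k\le t\quad\Longrightarrow\quad|u_{t+1}|_1\le156\mu. \tag{13}$$
Indeed, take $b=12\mu$. Then $V_b(u_{r+1})=0$ by (4). Iterating (10) gives
$$V_b(u_{t+1})\le18b+\max_{r<k\le t+1}\ \tfrac14\sum_{q=k}^t(6\gamma_q-s_q)=18b .$$
By (7), $|u_{t+1}|_1\le13b=156\mu$.

(a) Put $\mu=\gamma_t^*$. Let $r\le t$ be the largest index such that the average of $s_r,\dots,s_t$ is at most $6\mu$. Such an index exists, because $r=0$ qualifies by (12). For $r<k\le t$, maximality gives
$$\sum_{q=k}^ts_q>6\mu(t-k+1)\ge6\sum_{q=k}^t\gamma_q .$$
Moreover $s_r\le6\mu$. This is immediate if $r=t$, and follows by subtracting the case $k=r+1$ otherwise. Now apply (13).

(b) Put $\mu=\gamma_t^*$. The case $\mu=0$ is trivial. Fix $r_0\le t$ and let $k=t+1-r_0$. Choose $r\in\{0,\dots,r_0\}$ minimizing $\sum_{q<r}(\gamma_q-2\mu)$.

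If $r\ge1$, comparison with smaller indices gives $\gamma_{r-1}^*\le2\mu$. Hence $|u_r|_1\le312\mu$ by (a), and this also holds for $r=0$. Comparison with $r_0$ gives
$$2\mu(r_0-r)\le\sum_{q=r}^{r_0-1}\gamma_q\le\mu(k+r_0-r),$$
so $t-r+1\le2k$. By (12),
$$\frac1k\sum_{q=r_0}^ts_q\le2(6+84\cdot312)\mu .$$
Taking the maximum over $r_0$ proves (b).

(c) Apply (13) with $\mu=\gamma$, where $r$ is the last index in $[\tau,t]$ with $s_r\le6\gamma$. ∎

*Proof of Theorem 2.* The input of each worker is bounded by $B\omega_q$. Lemma 4 gives
$$|u_{t+1,i}|_1+s_{t,i}^*\lesssim B\omega_t^*. \tag{14}$$
The input of the server satisfies $|\bar v_q|_\infty\le\bar s_q$. The maximal function of $\{\bar s_q\}$ at time $t$ is at most $\frac1M\sum_is_{t,i}^*\lesssim B\omega_t^*$. A second application of Lemma 4 gives
$$|\tilde u_{t+1}|_1+\tilde s_t^{\,*}\lesssim B\omega_t^*. \tag{15}$$
The two left sides in the theorem equal $\kappa_t|U_{t+1}|_1$ and $\kappa_t\tilde s_t$, so the upper bounds follow. The lower bounds are Counter-example 1. ∎

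Theorem 2 identifies the sequences for which a bound of the kind claimed in [1] holds, in the norm $|\cdot|_1$.

**Corollary 1** (When the error stays bounded). *The quantity $|\tilde e_t+\bar e_t|_1/B$ is bounded uniformly over $t$, $d$, $M$ and all losses satisfying Assumption 3 if and only if $\sup_t\omega_t^*/\omega_t<\infty$.*

*Proof.* Divide the upper and lower bounds of Theorem 2 by $B\eta_t$. ∎

This is the discrete one-sided $A_1$ condition of harmonic analysis [16]. It always holds for $\theta=0$. For $\theta=1$, it holds for $\eta_t=(t+1)^{-a}$ with $0\le a<1$ and fails for $a=1$. At the end of the linear and cosine schedules, the worst-case error of dist-EF-SGD has order $BT$ and $BT^2$, respectively.

## V. A Sharp Convergence Theorem

Combining Theorem 2 directly with Lemma 1 would give the term $LG^2\hat\eta_r$ in (2). To obtain $L^2G^2\hat\eta_r^2$, and with it the threshold $\theta=1/2$, we split the memory into three parts. One is bounded in every coordinate, one is small on average, and one has small total variation. We extend a finite schedule by setting $\eta_t=\eta_{T-1}$ for $t\ge T$.

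**Lemma 5.** *Suppose that Assumption 3 holds, $\{\eta_t\}$ is non-increasing and $r\ge1$. Put $\gamma=B\omega_r$ and $h=C_0B\omega_r^*$, where $C_0$ is a sufficiently large absolute constant. There are vectors $z_t$, $t\ge r$, each determined by the rounds before $t$, such that*
$$U_t-z_t\in\mathcal K(4h,470\gamma),\qquad \sum_{t\ge r}|z_{t+1}-z_t|_1\le4h .$$

*Proof.* We have $\omega_{r-1}^*\le2\omega_r^*$, and $\omega_t^*\le\omega_r^*$ for $t\ge r$. By (14) and (15), we can choose $C_0\ge1$ so that $h$ bounds $|u_{r,i}|_1$, $|\tilde u_r|_1$ and all scales from round $r$ on. From that round on, the workers' inputs are bounded by $\gamma$ in every coordinate.

*Workers.* Let $\tau_i$ be the first $t\ge r$ with $s_{t,i}\le\gamma$, or $\infty$ if there is none. Let $a_{t,i}$ be the vector $u_{\min\{t,\tau_i\},i}$ with each coordinate clipped to $[-h,h]$. Put
$$z_{t,i}=\begin{cases}u_{t,i}-a_{t,i},&t\le\tau_i,\\ 0,&t>\tau_i.\end{cases}$$
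Lemma 4(c) gives $|u_{t,i}|_1\le156\gamma$ for $t>\tau_i$. Therefore $s_{t,i}\le157\gamma$ for $t\ge\tau_i$, and
$$u_{t,i}-z_{t,i}\in\mathcal K(h,156\gamma)\qquad\text{for all }t\ge r. \tag{16}$$

Suppose that $t<\tau_i$ and $u_{t+1,i}(j)>h$. By (5),
$$u_{t+1,i}(j)\le u_{t,i}(j)+\gamma-s_{t,i}\le u_{t,i}(j).$$
The negative case is symmetric. So every coordinate of $z_{t,i}$ moves monotonically toward zero, and
$$\sum_{t\ge r}|z_{t+1,i}-z_{t,i}|_1\le|z_{r,i}|_1\le h. \tag{17}$$

The vector $v_{t,i}+a_{t+1,i}-a_{t,i}$ equals $\omega_tg_{t,i}-(z_{t+1,i}-z_{t,i})$ for $t<\tau_i$. It equals $v_{t,i}$ for $t\ge\tau_i$. Averaging over workers gives
$$\bar v_t+\bar a_{t+1}-\bar a_t=\chi_t+\zeta_t,\qquad |\chi_t|_\infty\le157\gamma,\qquad \sum_{t\ge r}|\zeta_t|_1\le h, \tag{18}$$
where $\zeta_t=-\frac1M\sum_{i:\,t<\tau_i}(z_{t+1,i}-z_{t,i})$.

*Server.* Put $Y_t=\tilde u_t+\bar a_t$. By (18),
$$Y_{t+1}=Y_t+\zeta_t+\chi_t-\tilde v_t. \tag{19}$$
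Define $\tilde z_r=\tilde u_r$ and $\tilde z_{t+1}=\Lambda_t(\tilde z_t+\zeta_t)$. We choose diagonal matrices $\Lambda_t$ with entries in $[0,1]$ so that
$$Y_t-\tilde z_t\in\mathcal K(2h,314\gamma). \tag{20}$$
This holds for $t=r$. Assume it for $t$, and distinguish two cases.

- If $\tilde s_t\le157\gamma$, take $\Lambda_t=0$. By (4), $|\tilde u_{t+1}|_1\le314\gamma$, so (20) holds for $t+1$.
- If $\tilde s_t>157\gamma$, consider a coordinate with $|Y_{t+1}(j)|>2h$. Then $\tilde u_{t+1}(j)$ has the same sign as $Y_{t+1}(j)$ and modulus greater than $h$. By (5) and (19),
$$Y_{t+1}(j)=\Lambda_t(j,j)\big(Y_t(j)+\zeta_t(j)\big)$$
for some $\Lambda_t(j,j)\in(0,1]$. On all other coordinates, set $\Lambda_t(j,j)=0$. Write $Y_t-\tilde z_t=a+w$ with $|a|_\infty\le2h$ and $|w|_1\le314\gamma$. The vector $Y_{t+1}-\tilde z_{t+1}-\Lambda_tw$ equals $\Lambda_ta$ on coordinates of the first kind and $Y_{t+1}$ on the others. Its coordinates are therefore bounded by $2h$, which proves (20) for $t+1$.

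Since $\Lambda_t$ only shrinks coordinates,
$$|\tilde z_{t+1}-\tilde z_t|_1\le|\zeta_t|_1+|\tilde z_t+\zeta_t|_1-|\tilde z_{t+1}|_1\le2|\zeta_t|_1+|\tilde z_t|_1-|\tilde z_{t+1}|_1 .$$
The sum over $t\ge r$ is at most $3h$.

Finally, put $z_t=\tilde z_t+\frac1M\sum_iz_{t,i}$. Its total variation is at most $4h$ by (17). By (16) and (20),
$$U_t-z_t=(Y_t-\tilde z_t)-\bar a_t+\frac1M\sum_i(u_{t,i}-z_{t,i})\in\mathcal K(4h,470\gamma).$$
The construction of $z_t$ uses only the rounds before $t$. ∎

*Proof of Theorem 1.* We prove the upper bound, and then a lower bound for each term.

*Upper bound.* For $t\ge r$, define the corrected iterate
$$\tilde x_t=x_t-\kappa_t(U_t-z_t),$$
which is determined by the rounds before $t$. By (6), $\tilde x_{t+1}=\tilde x_t-\eta_t\bar g_t+\rho_t$, where
$$\rho_t=\kappa_t(z_{t+1}-z_t)+(\kappa_t-\kappa_{t+1})(U_{t+1}-z_{t+1}).$$
The sequence $\{\kappa_t\}$ is non-increasing. Also $\kappa_rh=C_0B\hat\eta_r$, $\kappa_r\gamma=B\eta_r$ and $\gamma\le h$. Lemmas 5 and 1 therefore give
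$$dB\sum_{t\ge r}|\rho_t|_1\lesssim G^2\hat\eta_r,\qquad \|\nabla f(x_t)-\nabla f(\tilde x_t)\|^2\lesssim L^2G^2\hat\eta_r^2+LG^2\eta_r. \tag{21}$$
By (3), smoothness and Assumption 2,
$$\mathbf E_t[f(\tilde x_{t+1})]\le f(\tilde x_t)-\eta_t\langle\nabla f(\tilde x_t),\nabla f(x_t)\rangle+\frac{L\eta_t^2G^2}2+dB\,\mathbf E_t|\rho_t|_1 .$$
Moreover,
$$\langle\nabla f(\tilde x_t),\nabla f(x_t)\rangle\ge\tfrac12\|\nabla f(x_t)\|^2-\tfrac12\|\nabla f(x_t)-\nabla f(\tilde x_t)\|^2 .$$
Take expectations and sum over $t\in W$. The function values telescope to at most $F$. Using (21) and $\eta_r/2\le\eta_t\le\eta_r$, we obtain
$$\frac1n\sum_{t\in W}\mathbf E\|\nabla f(x_t)\|^2\lesssim\frac{F+G^2\hat\eta_r}{n\eta_r}+LG^2\eta_r+L^2G^2\hat\eta_r^2 .$$
Here $G^2\hat\eta_r\le G^2/L\le F$, and the left side never exceeds $G^2$. This proves the upper bound in (2). For uncompressed SGD, the same argument with $\tilde x_t=x_t$ and $\rho_t=0$ gives the first two terms.

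*Lower bound, third term.* Use Counter-example 2 with $N=2r$. Every $t\in W$ satisfies $t<N$ and
$$\frac{\kappa_t}N\sum_{q\le t}\omega_q\ge\frac{\kappa_r}2\cdot\frac{(r+1)\omega_r^*}{2r}\ge\frac{\hat\eta_r}4 .$$
The window contains at least $n/3$ disjoint pairs of consecutive rounds. By (9), $\mathcal R_\theta(W)\gtrsim L^2G^2\hat\eta_r^2$.

For the other two terms, take $d=1$. Then $\mathcal C$ is the identity, and Algorithm 1 is uncompressed SGD.

*Lower bound, first term.* Let $g>0$ satisfy $g^2=\min\{G^2,F/(2n\eta_r)\}$, and put $A=2g/L+gn\eta_r$. Use exact gradients, with
$$f'(y)=-\max\big\{0,\min\{Ly,\ g,\ L(A-y)\}\big\},\qquad x_0=\frac gL\prod_{t<r}(1+L\eta_t)^{-1}.$$
The range of $f$ is $g^2(n\eta_r+1/L)\le F$. We have $x_{t+1}=(1+L\eta_t)x_t$ for $t<r$, so $x_r=g/L$. Throughout $W$, the iterate remains in $[g/L,\,A-g/L]$, where $|f'|=g$. Hence $\mathcal R_\theta(W)\ge g^2$.

*Lower bound, second term.* Let $M=1$, $x_0=G/(2L)$ and
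$$f'(y)=\operatorname{sign}(y)\max\big\{0,\min\{L|y|,\ G-L|y|\}\big\}.$$
Take $\mathcal L(y,\xi)=f(y)+G\xi y/2$, with independent uniform signs $\xi$. The range of $f$ is $G^2/(4L)$, and Assumptions 1–3 hold. By induction, $|x_t|\le G/(2L)$ and $x_{t+1}=(1-L\eta_t)x_t-\eta_tG\xi_t/2$.

We claim that $\mathbf E[x_t^2]\ge\eta_tG^2/(8L)$. This holds for $t=0$. If it holds for $t$, then
$$\mathbf E[x_{t+1}^2]\ge(1-2L\eta_t)\frac{\eta_tG^2}{8L}+\frac{\eta_t^2G^2}4=\frac{\eta_tG^2}{8L}\ge\frac{\eta_{t+1}G^2}{8L}.$$
Thus $\mathbf E[f'(x_t)^2]\ge LG^2\eta_r/16$ on $W$.

The largest of the three terms is at least a third of their sum, which completes the proof. ∎

The following corollary gives the table of Section I-B. It also shows that the threshold $\theta=1/2$ is exact.

**Corollary 2** (Rates under standard decay schedules). *Let $F=2G^2/L$, let $T$ be sufficiently large, and let $\mathcal R_\theta$ be the minimum of $\mathcal R_\theta(W)$ over all windows in $\{0,\dots,T-1\}$.*

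*(a) Put $a=1$ for linear decay and $a=2$ for cosine decay. Then*
$$\mathcal R_\theta\asymp G^2\,T^{-\nu/(1+\nu+1/a)},\qquad \nu=\min\{1,\,2-2\theta\}.$$

*(b) For exponential decay, $\mathcal R_\theta\asymp G^2\sqrt{\ln T/T}$ when $\theta\le1/2$, and $\mathcal R_1\asymp G^2/\ln^2T$.*

*In each case, uncompressed SGD has the rate stated for $\theta\le1/2$.*

*Proof.* Write $y=L\eta_r\le1$.

(a) We have $y\asymp(1-r/T)^a$. The mean of $(L\eta_t)^\theta$ over $t\le r$ is of order $1$, so $L\hat\eta_r\asymp y^{1-\theta}$. Every window has $n\le T-r\asymp Ty^{1/a}$. Theorem 1 therefore gives
$$\mathcal R_\theta(W)/G^2\gtrsim\min\big\{1,\ T^{-1}y^{-1-1/a}\big\}+y^\nu .$$
For $T/2\le r\le T-8$, the length $n=\lfloor(T-r)/4\rfloor$ defines a window, and the reverse inequality holds for it. The choice $y\asymp T^{-1/(1+\nu+1/a)}$ lies in this range and minimizes the right side up to a constant.

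(b) Every window has $n\lesssim T/\ln T$, and this order is attained for $T/4\le r\le3T/4$. For $\theta\le1/2$, we minimize $\min\{1,\ln T/(Ty)\}+y$. This gives $y\asymp\sqrt{\ln T/T}$, which lies in that range.

For $\theta=1$, every window has $L\hat\eta_r\ge L\hat\eta_{T-1}\asymp1/\ln T$. The window just chosen has $L\hat\eta_r\asymp1/\ln T$, and its other two terms are smaller.

The statement about uncompressed SGD follows because the last term of (2) is at most the second when $\theta\le1/2$. ∎

## VI. Conclusion

The ratio that Phuong and Phong identified as the source of a faulty proof also changes the worst-case behavior of one-bit dist-EF-SGD. In high dimension, it replaces the learning rate by its maximal function, so the steps need not shrink when the learning rate does. Omitting the ratio, or raising it to a power of at most $1/2$, restores the worst-case rate of uncompressed SGD under every non-increasing schedule, with no extra communication or memory.

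These results use a coordinatewise gradient bound, and their constants are not optimized. The supremum in Theorem 1 includes $M=1$, so no speed-up in the number of workers is asserted. The lower bounds concern the iterates themselves and do not cover averages of iterates.
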